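# Variance Reduction for HFHR and GAUL Dynamics Relative to Underdamped Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-free high-resolution (HFHR) dynamics is underdamped Langevin dynamics with friction $\gamma$, plus an overdamped diffusion of strength $\alpha$ in the position. Its asymptotic variance is known to be at most that of the overdamped part. We ask whether it is also at most that of the underdamped part, which HFHR was designed to improve. Let the potential be $L$-smooth, possibly non-convex, in any dimension. We prove that if $\gamma^2\ge L$, the asymptotic variance of every non-constant position observable is strictly decreasing in $\alpha$. A condition of this order is necessary: the conclusion fails for a Gaussian target when $\gamma^2\le L/9$, and by an unbounded factor as $\gamma\to0$. For $\gamma^2\ge4L$ we also determine the size of the gain. The HFHR variance lies between one and three times the parallel sum of the underdamped and overdamped variances. The results extend to gradient-adjusted underdamped Langevin (GAUL) dynamics and to the small-stepsize fluctuations of stochastic gradient Euler schemes.

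## 1 Introduction

Langevin algorithms estimate an expectation $\nu(h)$ under a distribution $\nu\propto e^{-U}$ on $\mathbb R^d$ by averaging $h$ along a discretized diffusion. The two classical diffusions are the overdamped and the underdamped Langevin dynamics. Li, Zha and Tao [LZT22] superposed them into the *Hessian-free high-resolution* (HFHR) dynamics

$$
\begin{aligned}
d\theta_t&=(r_t-\alpha\nabla U(\theta_t))\,dt+\sqrt{2\alpha}\,dB_t^{(1)},\\
dr_t&=(-\gamma r_t-\nabla U(\theta_t))\,dt+\sqrt{2\gamma}\,dB_t^{(2)},
\end{aligned}\tag{1.1}
$$

which is underdamped Langevin dynamics when $\alpha=0$. The *gradient-adjusted underdamped Langevin* (GAUL) dynamics of [ZOL25] is a preconditioned variant.

The case for taking $\alpha>0$ has been made through convergence rates. These include Wasserstein rates for strongly convex [LZT22] and non-convex [WWZ26] potentials, $L^2$ rates [LWWZ26], and relaxation times [EL26]. Such rates do not order the Monte Carlo errors for a given observable.

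Ni, Wang, Wang and Zhu [NWWZ26] recently studied that error directly. They identified the small-stepsize fluctuation constant of stochastic gradient Euler schemes with the asymptotic variance of the diffusion. Building on [DLP16, RS16], they showed that HFHR does at least as well as its reversible part, which for position observables is overdamped dynamics run at speed $\alpha$. This leaves the comparison with the other half of (1.1):

*Does HFHR have a smaller fluctuation constant than underdamped Langevin dynamics?*

The general comparison principles do not answer this. They add a perturbation to a reversible process, whereas here a reversible term is added to a non-reversible process. The non-reversible Peskun ordering of [AL21] requires a certain momentum-flipped Dirichlet form to be nonnegative, and for (1.1) that form is indefinite. The closest calculation is in [CKLP23], where the derivative of the underdamped variance with respect to the friction is expressed through such a form. Anti-symmetric perturbations of underdamped dynamics are treated in [DNP17], and its worst-case asymptotic variance is bounded in [YWZ26]. To our knowledge, no ordering in $\alpha$ valid for all position observables was known, even for Gaussian targets.

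Our contributions are the following. Throughout, $L$ bounds the Hessian of $U$.

- **(C1)** If $\gamma^2\ge L$, the variance of every non-constant position observable is strictly decreasing in $\alpha$ (Theorem 3.1). Neither convexity nor a bound on the dimension is needed.
- **(C2)** If $\gamma^2\ge4L$, the underdamped and overdamped variances combine like resistances in parallel, up to a factor between $1$ and $3$ (Theorem 3.2). The factor $1$ is attained for every $U$, and $3$ cannot be replaced by a number below $\pi/2$.
- **(C3)** These comparisons hold for the stochastic gradient algorithms. For this we extend the central limit theorem of [NWWZ26], for smooth data, to all $\alpha\ge0$ (Theorem 4.1). They also hold for GAUL, whose position process is a linear image of an HFHR position process (Proposition 4.2).
- **(C4)** If $\gamma^2\le L/9$, the answer to the question can be negative (Proposition 5.1).

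The proofs expand the Poisson equation in Hermite polynomials of the momentum and sum a weighted energy identity over all degrees. The degree-by-degree identity is a Gaussian analogue of the Pestov identity of tensor tomography; see [PSU15]. With constant weights, the multiplier is related to the mixed term of hypocoercivity [Vil09]. Theorem 3.2 needs a second choice of weights, the Wallis integrals.

**Notations.** For functions and arrays of functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, where $\mu=\nu\otimes\mathcal N(0,I_d)$. The Euclidean norm is $|\cdot|$, and $L_0^2$ denotes mean-zero functions. For a sequence $(x_k)$ we write $x_{\ge m}=\sum_{k\ge m}x_k$. We put $o_k=1$ for odd $k$ and $o_k=0$ for even $k$.

## 2 Model and Assumptions

We take $\alpha\ge0$ and $\gamma>0$. The following assumption is in force throughout.

**Assumption 2.1.** $U\in C^4(\mathbb R^d)$, $\sup_\theta\|\nabla^2U(\theta)\|_{\rm op}\le L$, and $\nu\propto e^{-U}$ is a probability measure satisfying a Poincaré inequality.

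The Poincaré constant does not appear in our results. The inequality holds for the dissipative potentials of [NWWZ26], by [BBCG08].

The measure $\mu$ is invariant for (1.1). For $h\in L^2(\nu)$ and $(\theta_0,r_0)\sim\mu$, define

$$
V_{\alpha,\gamma}(h)=\lim_{t\to\infty}\frac1t\operatorname{Var}\Big(\int_0^th(\theta_s)\,ds\Big).
$$

Lemma 3.4 shows that the limit exists. With $\Lambda=-\Delta_\theta+\nabla U\cdot\nabla_\theta$ and $\hat h=h-\nu(h)$, the overdamped variance is

$$
V_{\rm OD}(h)=2\langle\hat h,\Lambda^{-1}\hat h\rangle.
$$

Thus the two parts of (1.1), run separately, have variances $V_{0,\gamma}$ and $V_{\rm OD}/\alpha$.

The *parallel sum* [AD69] of two nonnegative quadratic forms on $L^2(\nu)$ is

$$
(V:V')(h)=\inf_{h_1+h_2=h}\{V(h_1)+V'(h_2)\}.
$$

It is the best variance obtainable by running two samplers independently, assigning a part of $h$ to each, and adding the two estimates.

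## 3 Main Results

### 3.1 Monotonicity and the parallel law

**Theorem 3.1 (Monotonicity).** *Let $\gamma^2\ge L$ and let $h\in L^2(\nu)$ be non-constant. Then $\alpha\mapsto V_{\alpha,\gamma}(h)$ is continuous and strictly decreasing on $[0,\infty)$. If $U$ is also convex, then*

$$
\liminf_{\alpha\downarrow0}\frac{V_{0,\gamma}(h)-V_{\alpha,\gamma}(h)}{\alpha}\ge2\operatorname{Var}_\nu(h).\tag{3.1}
$$

The next result covers the standard choice $\gamma=2\sqrt L$.

**Theorem 3.2 (Parallel law).** *Let $\gamma^2\ge4L$ and $0\le\alpha_0<\alpha_1$. Then, on $L^2(\nu)$,*

$$
V_{\alpha_0,\gamma}:\frac{V_{\rm OD}}{\alpha_1-\alpha_0}\ \le\ V_{\alpha_1,\gamma}\ \le\ V_{\alpha_0,\gamma}:\frac{3V_{\rm OD}}{\alpha_1-\alpha_0}.\tag{3.2}
$$

*In particular, for every non-constant $h\in L^2(\nu)$,*

$$
\frac1{V_{\alpha,\gamma}(h)}\ge\frac1{V_{0,\gamma}(h)}+\frac{\alpha}{3V_{\rm OD}(h)}.\tag{3.3}
$$

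Take $\alpha_0=0$ in (3.2). It says that HFHR never beats the best way of splitting $h$ between its two parts, and that it comes within a factor $3$ of that optimum without knowing the split.

For Gaussian targets and linear observables, [NWWZ26, Section 5] found that HFHR multiplies the variance of its reversible part by $\alpha\gamma/(1+\alpha\gamma)$. No other target or observable gives a smaller ratio.

**Proposition 3.3.** *For all $\alpha\ge0$, $\gamma>0$ and $h\in L^2(\nu)$,*

$$
V_{\alpha,\gamma}(h)\ge\frac{\gamma}{1+\alpha\gamma}V_{\rm OD}(h).\tag{3.4}
$$

*For $h=v\cdot\nabla U$ with $v\in\mathbb R^d$, both sides equal $2\gamma|v|^2/(1+\alpha\gamma)$, and the left inequality in (3.2) is an equality.*

### 3.2 Proof of Theorems 3.1 and 3.2

Replace $(\theta_t,r_t)$ by $(\gamma\theta_{t/\gamma},r_{t/\gamma})$, and $U,h$ by $U(\cdot/\gamma),h(\cdot/\gamma)$. This changes $(\alpha,\gamma,L)$ into $(\alpha\gamma,1,L/\gamma^2)$. It multiplies $V_{\alpha,\gamma}$ by $\gamma$ and $V_{\rm OD}$ by $\gamma^2$, so all three statements are unchanged. In the rest of Section 3 we therefore assume

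$$
\gamma=1,\qquad K:=\nabla^2U,\qquad \|K\|_{\rm op}\le\ell,\qquad \nu(h)=0,
$$

and write $V_\alpha=V_{\alpha,1}$. The hypotheses of the two theorems become $\ell\le1$ and $\ell\le1/4$.

Let $a_i=\partial_{\theta_i}$ and $b_i=\partial_{r_i}$. Their adjoints are $a_i^*=-a_i+\partial_iU$ and $b_i^*=-b_i+r_i$, so that $[a_i,a_j^*]=K_{ij}$ and $[b_i,b_j^*]=\mathbf 1_{i=j}$. We have $\Lambda=\sum_i a_i^*a_i$, and we set

$$
N=\sum_ib_i^*b_i,\qquad T=\sum_ib_i^*a_i,\qquad T^*=\sum_ia_i^*b_i,\qquad \Omega=(a_ib_j-a_jb_i)_{i<j}.
$$

The generator of (1.1) is $-\mathcal G$, where

$$
\mathcal G=\alpha\Lambda+N-T+T^*.
$$

The eigenspace $\{N=k\}$ is called *level $k$*. Level $0$ consists of the functions of $\theta$. The operator $\Lambda$ preserves levels, $T$ raises them by one, and $T^*$ lowers them by one. The momentum flip $R$ acts as $(-1)^k$ on level $k$, and the formal adjoint of $\mathcal G$ is $R\mathcal GR$.

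Let $\mathbb D$ be the domain of the self-adjoint operator $\Lambda+N$. The space $\mathcal C$ of polynomials in $r$ with coefficients in $C_c^\infty(\mathbb R^d)$ is a core for it. For $f\in\mathcal C$ of level $k$,

$$
\sum_{i,j}\langle a_ib_jf,a_jb_if\rangle=k\|af\|^2-\|\Omega f\|^2.
$$

The commutation relations therefore give

$$
\|Tf\|^2=(k+1)\|af\|^2-\|\Omega f\|^2,\qquad
\|T^*f\|^2=k\|af\|^2-\|\Omega f\|^2+\langle bf,Kbf\rangle.\tag{3.5}
$$

Since $[a,\Lambda]=Ka$, we also have, for all $f,g\in\mathcal C$,

$$
\langle\Lambda f,T^*g\rangle=\langle Tf,\Lambda g\rangle+\langle af,Kbg\rangle,\qquad
\|\Lambda f\|^2=\|\nabla_\theta^2f\|^2+\langle af,Kaf\rangle.\tag{3.6}
$$

By (3.5), the operators $T,T^*,\Omega$ extend to bounded maps from $\mathbb D$ to $L^2$. Both (3.5) and (3.6) extend to $\mathbb D$.

We first solve the Poisson equation. Formula (3.7) below is the analogue for $\alpha$ of the friction derivative in [CKLP23]. The uniform bound in Step 2 follows the Schur complement idea of [BFLS22].

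**Lemma 3.4 (Poisson equation).** *For $\alpha>0$, the maps $\mathcal G:\mathbb D\cap L_0^2\to L_0^2$ and $1+\mathcal G:\mathbb D\to L^2$ are isomorphisms. Let $\phi=\mathcal G^{-1}h$ have level components $\phi_k$. Then $V_\alpha(h)=2\langle h,\phi_0\rangle=2(\alpha\|a\phi\|^2+\|b\phi\|^2)$, and*

$$
\partial_\alpha V_\alpha(h)=-2P,\qquad P:=\sum_{k\ge0}(-1)^k\|a\phi_k\|^2.\tag{3.7}
$$

*Moreover, $\|\phi\|\le C\|h\|$ uniformly in $\alpha\in(0,1]$, and $V_0(h)$ exists and equals $\lim_{\alpha\downarrow0}V_\alpha(h)$.*

*Proof.* **Step 1: positive $\alpha$.** Put $S=\alpha\Lambda+N$ and $A=T^*-T$. For $f\in\mathbb D$ we have $\langle f,Af\rangle=0$. By (3.6) and $[N,T]=T$,

$$
|\langle Sf,Af\rangle|=|\langle af,(\alpha K-I)bf\rangle|\le C_\alpha\langle f,Sf\rangle.
$$

Let $f$ have mean zero, and let $g=(S+tA)f$ with $t\in[0,1]$. Then $\langle f,Sf\rangle=\langle f,g\rangle$, so the Poincaré inequality gives $\|f\|\le C_\alpha\|g\|$. Hence $\|Sf\|^2\le\|Sf\|\|g\|+C_\alpha\|g\|^2$, uniformly in $t$. The method of continuity shows that $\mathcal G$ is an isomorphism. The same proof with $1+S$ in place of $S$ treats $1+\mathcal G$.

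Write $z_t=(\theta_t,r_t)$. Itô's formula extends from $\mathcal C$ to $\mathbb D$ by stationarity and gives

$$
\int_0^th(\theta_s)\,ds=\phi(z_0)-\phi(z_t)+M_t,\qquad \mathbb EM_t^2=2t\langle\phi,S\phi\rangle=2t\langle h,\phi_0\rangle.\tag{3.8}
$$

This identifies $V_\alpha$. Since $\partial_\alpha\phi=-\mathcal G^{-1}\Lambda\phi$ and $h=R\mathcal G\phi$, we obtain $\langle h,\partial_\alpha\phi\rangle=-\langle R\phi,\Lambda\phi\rangle$. This is (3.7).

**Step 2: the limit $\alpha\downarrow0$.** Level by level, the Poisson equation reads

$$
h=\alpha\Lambda\phi_0+T^*\phi_1,\qquad (\alpha\Lambda+k)\phi_k=T\phi_{k-1}-T^*\phi_{k+1}\quad(k\ge1).\tag{3.9}
$$

Pair the equation for $k=1$ with $Tq$, where $q\in C_c^\infty(\mathbb R^d)$. For $\alpha\le1$,

$$
|\langle\phi_0,\Lambda q\rangle|\le(\alpha\|a\phi_1\|+\|b\phi_2\|)\|\nabla^2q\|+\|\phi_1\|\|\nabla q\|\le C\sqrt{V_\alpha(h)}\,\|\Lambda q\|,
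$$

by (3.6) and the Poincaré inequality. The functions $\Lambda q$ are dense in $L_0^2(\nu)$, and $\|\phi-\phi_0\|\le\|b\phi\|$. Thus $\|\phi\|^2\le CV_\alpha(h)\le2C\|h\|\|\phi\|$, which is the uniform bound.

Let $v_\alpha(t)$ be the standard deviation of $t^{-1/2}\int_0^th(\theta_s)\,ds$. By (3.8),

$$
|v_\alpha(t)-\sqrt{V_\alpha(h)}|\le C\|h\|t^{-1/2},\qquad 0<\alpha\le1.
$$

For fixed $t$ we have $v_\alpha(t)\to v_0(t)$ as $\alpha\downarrow0$. This follows from Gronwall's inequality when $h$ is Lipschitz, and from density and stationarity in general. Hence both iterated limits exist and coincide. ∎

Fix $\alpha>0$ and define

$$
\begin{gathered}
\lambda_k=\|a\phi_k\|^2,\qquad e_k=\|b\phi_k\|^2=k\|\phi_k\|^2,\qquad w_k=\frac{\|\Omega\phi_k\|^2}{k+1},\qquad y=\|T^*\phi_1\|^2,\\
\kappa_k=\langle b\phi_k,Kb\phi_k\rangle,\qquad c_k=\langle a\phi_k,Kb\phi_{k+1}\rangle,\\
s_k=e_k+\alpha\lambda_k,\qquad \tau_k=k\lambda_k+\alpha\|\Lambda\phi_k\|^2.
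\end{gathered}
$$

The task is to control the alternating sum $P=\sum_k(-1)^k\lambda_k$.

Put $F_k=\langle T\phi_k,\phi_{k+1}\rangle=\langle a\phi_k,b\phi_{k+1}\rangle$ and $G_k=\langle T\phi_k,\Lambda\phi_{k+1}\rangle$. Both tend to zero because $\phi\in\mathbb D$. Pairing (3.9) with $\phi_k$ gives $s_k=F_{k-1}-F_k$. Pairing it with $\Lambda\phi_k$ and using (3.6) gives $\tau_k=G_{k-1}-G_k-c_k$. Therefore

$$
F_k=\sum_{j>k}s_j,\qquad G_k=\sum_{j>k}(\tau_j+c_j).\tag{3.10}
$$

Since $2F_k\le\lambda_k+e_{k+1}$, it follows that

$$
\lambda_k\ge2F_k-e_{k+1}=e_{k+1}+2e_{\ge k+2}+2\alpha\lambda_{\ge k+1}.\tag{3.11}
$$

In particular $e_{k+1}\le\lambda_k$. Together with $\|T\phi_k\|^2\ge0$, this yields

$$
|\kappa_k|\le\ell e_k,\qquad |c_k|\le\ell\lambda_k,\qquad 0\le w_k\le\lambda_k.\tag{3.12}
$$

**Lemma 3.5 (Two energy identities).** *Let $p_k=\int_0^{\pi/2}\sin^kt\,dt$. Then*

$$
P=y+\sum_{k\ge1}\big[(-1)^k\kappa_k+o_ks_k+\alpha\tau_k+2\alpha o_kc_k\big],\tag{3.13}
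$$

$$
\lambda_0=\frac\pi2y+\sum_{k\ge1}\big[(-1)^kp_{k-1}(\kappa_k-w_k)+\beta_ks_k+\alpha\delta_k\tau_k+\alpha\varepsilon_kc_k\big].\tag{3.14}
$$

*The numerical coefficients satisfy $\beta_1=\delta_1=1$, $\varepsilon_1=2$, $1\le\delta_k\le\pi/2$, and*

$$
\begin{aligned}
&\tfrac23\le\beta_k\le1,&&\pi-2\le\varepsilon_k\le2&&(k\text{ odd}),\\
&2-\tfrac\pi2\le\beta_k\le\tfrac23,&&0\le\varepsilon_k\le\pi-2&&(k\text{ even}).
\end{aligned}
$$

*Proof.* Pair (3.9) with $T\phi_{k-1}+T^*\phi_{k+1}$. For $k\ge1$ this gives

$$
\begin{aligned}
\|T\phi_{k-1}\|^2-\|T^*\phi_{k+1}\|^2&=k(F_{k-1}+F_k)+\alpha(G_{k-1}+G_k+c_k)\\
&=k(s_k+2F_k)+\alpha(\tau_k+2c_k+2G_k).
\end{aligned}
$$

For the moment, let $(p_k)_{k\ge0}$ be any positive nonincreasing sequence with $p_1=1$. Multiply by $(-1)^{k-1}p_k$, sum over $k\ge1$, and insert (3.10). We obtain

$$
\lambda_0-p_0y+\sum_{k\ge1}(-1)^k\big(p_{k+1}\|T\phi_k\|^2-p_{k-1}\|T^*\phi_k\|^2\big)=\sum_{k\ge1}(\beta_ks_k+\alpha\delta_k\tau_k+\alpha\varepsilon_kc_k),\tag{3.15}
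$$

where

$$
\varepsilon_k=2\sum_{j=1}^k(-1)^{j-1}p_j,\qquad \delta_k=\varepsilon_k+(-1)^kp_k,\qquad \beta_k=2\sum_{j=1}^k(-1)^{j-1}jp_j+(-1)^kkp_k.
$$

The left side converges absolutely. The terms $F_k$ may be rearranged because $s_j\ge0$ and $\sum kF_k\le\sum k(\lambda_k+e_{k+1})<\infty$. For the terms $G_k$, truncation at $n$ leaves the remainder $\alpha\varepsilon_nG_n$, which tends to zero.

Take $p_k\equiv1$. Then $\beta_k=o_k$, $\delta_k=1$ and $\varepsilon_k=2o_k$. By (3.5), the bracket in (3.15) is $\lambda_k-\kappa_k$. This proves (3.13).

Now take the Wallis integrals. They satisfy $(k+1)p_{k+1}=kp_{k-1}$, so $\lambda_k$ cancels from the bracket, which becomes $p_{k-1}(w_k-\kappa_k)$. This proves (3.14).

It remains to bound the coefficients. With $x=\sin t$ and all integrals over $t\in[0,\pi/2]$,

$$
\varepsilon_k=2\int\frac{x+(-x)^{k+1}}{1+x},\qquad
\delta_k=\int\frac{2x+(-x)^k(1-x)}{1+x},\qquad
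\beta_k=\int\frac{1-(-x)^k}{(1+x)^2}.
$$

The first two formulas are geometric sums. The third holds for $k=1$ and then follows from

$$
\beta_{k+1}-\beta_k=(-1)^kk(p_{k-1}-p_k)=\int\frac{(-x)^k}{1+x}.
$$

The last equality is obtained by integrating the derivative of $\sin^kt\cos t/(1+\sin t)$. The stated bounds now follow from $0\le x\le1$, $\int(1+x)^{-1}=1$ and $\int(1+x)^{-2}=2/3$. ∎

If $U$ is convex and $\ell\le1$, every summand in (3.13) is nonnegative. Without convexity, the negative terms must be absorbed into $y$. We do this with a Helmholtz decomposition of $\phi_1$.

**Lemma 3.6 (Positivity).** *If $\ell\le1$, then*

$$
P\ge(1-\tfrac23\ell)e_1+(1-\ell)e_2+(2-\ell)e_{\ge3}+2(1-\ell)\alpha\lambda_{\ge1}.
$$

*Proof.* Let $u=\Lambda^{-1}T^*\phi_1$, which is a function of $\theta$. Put $\psi=Tu=r\cdot\nabla u$ and $\chi=\phi_1-\psi$. Then $\chi$ is orthogonal to $Tq$ for every $q\in\mathbb D$ of level $0$, and in particular to $\psi$ and $T\phi_0$. Pairing the level-one equation with $\chi$ gives

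$$
F_1+\|\chi\|^2=\langle b\phi_2,a\psi\rangle-\alpha\langle\Lambda\phi_1,\chi\rangle.
$$

Since $\|a\psi\|=\|\nabla^2u\|$, Young's inequality yields

$$
2F_1-e_2+\|\chi\|^2\le\|\nabla^2u\|^2+\alpha^2\|\Lambda\phi_1\|^2.\tag{3.16}
$$

By (3.6), $y=\|\nabla^2u\|^2+\langle b\psi,Kb\psi\rangle$. The map $b$ is an isometry on level one, and $\|\phi_1+\psi\|^2=4e_1-3\|\chi\|^2$. Hence

$$
\begin{aligned}
\kappa_1-\langle b\psi,Kb\psi\rangle&=\langle b\chi,Kb(\phi_1+\psi)\rangle\\
&\le\ell\big(\tfrac32\|\chi\|^2+\tfrac16\|\phi_1+\psi\|^2\big)=\ell\big(\|\chi\|^2+\tfrac23e_1\big).
\end{aligned}
$$

Combining this with (3.16) and (3.10), we get

$$
y-\kappa_1+\alpha^2\|\Lambda\phi_1\|^2\ge e_2+2e_{\ge3}-\tfrac23\ell e_1.
$$

By (3.12) and $o_k+k\ge2$, the remaining terms of (3.13) add up to at least $e_1-\ell e_{\ge2}+2(1-\ell)\alpha\lambda_{\ge1}$. ∎

To use (3.14) we need the curl terms $w_k$ to be small. They are small because $\Omega\phi$ solves an equation whose only source is the Hessian of $U$.

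**Lemma 3.7 (Curl estimate).** *We have*

$$
\sqrt{w_{\ge1}}\le\ell\big(\sqrt{e_{\ge2}}+\alpha\sqrt{\lambda_{\ge1}}\big),\qquad w_{\ge1}\le\ell^2e_{\ge2}+2\ell\alpha\lambda_{\ge1}.
$$

*Proof.* Write $Y=K(b+\alpha a)$. From $[a_i,\mathcal G]=Y_i$ and $[b_j,\mathcal G]=b_j-a_j$ we get, on $\mathcal C$,

$$
\Omega_{ij}\mathcal G=(1+\mathcal G)\Omega_{ij}+b_jY_i-b_iY_j.
$$

Test this against an anti-symmetric array $(\zeta_{ij})$ with entries in $\mathcal C$, and approximate $\phi$ in $\mathbb D$. Since $h$ does not depend on $r$, the left side contributes nothing, and

$$
\sum_{i<j}\langle\Omega_{ij}\phi,(1+R\mathcal GR)\zeta_{ij}\rangle=-\sum_i\Big\langle Y_i\phi,\sum_jb_j^*\zeta_{ij}\Big\rangle.\tag{3.17}
$$

This extends to $\zeta_{ij}\in\mathbb D$. By Lemma 3.4 we may choose $(1+R\mathcal GR)\zeta_{ij}=\Omega_{ij}\phi$. Pairing this equation with $\zeta_{ij}$ gives $\|\zeta_{ij}\|^2+\|b\zeta_{ij}\|^2\le\|\Omega_{ij}\phi\|^2$. Therefore

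$$
\sum_i\Big\|\sum_jb_j^*\zeta_{ij}\Big\|^2\le\sum_{i,j}\big(\|\zeta_{ij}\|^2+\|b\zeta_{ij}\|^2\big)\le2\|\Omega\phi\|^2.
$$

The level-zero part of $Y\phi$ does not contribute to (3.17). The rest has norm at most $\ell(\sqrt{e_{\ge2}}+\alpha\sqrt{\lambda_{\ge1}})$. The first claim follows, because $w_{\ge1}\le\frac12\|\Omega\phi\|^2$.

Multiply the first claim by $\sqrt{w_{\ge1}}$ and use $w_{\ge1}\le\lambda_{\ge1}$. This gives $w_{\ge1}\le\ell\sqrt{w_{\ge1}e_{\ge2}}+\ell\alpha\lambda_{\ge1}$, and Young's inequality gives the second claim. ∎

We can now show that the alternating sum $P$ is comparable to its first term.

**Lemma 3.8 (Two-sided bound).** *If $\ell\le1/4$, then $\lambda_0/3\le P\le\lambda_0$.*

*Proof.* We may take $\ell=1/4$.

**Step 1: the lower bound.** By Lemma 3.5,

$$
\begin{aligned}
\lambda_0-\tfrac\pi2P=\sum_{k\ge1}\big[&(-1)^k(p_{k-1}-\tfrac\pi2)\kappa_k-(-1)^kp_{k-1}w_k+(\beta_k-\tfrac\pi2o_k)s_k\\
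&+\alpha(\delta_k-\tfrac\pi2)\tau_k+\alpha(\varepsilon_k-\pi o_k)c_k\big].
\end{aligned}
$$

By (3.12) and Lemma 3.7, the five sums are bounded above, in order, by

$$
\tfrac{\pi-2}8e_2+\tfrac\pi8e_{\ge3},\qquad \tfrac\pi{32}e_{\ge2}+\tfrac\pi4\alpha\lambda_{\ge1},\qquad \tfrac23s_{\ge2},\qquad 0,\qquad \tfrac12\alpha\lambda_{\ge1}.
$$

Their total is at most $e_2+\frac73e_{\ge3}+2\alpha\lambda_{\ge1}$, which is at most $\frac43P$ by Lemma 3.6. Since $\frac\pi2+\frac43<3$, we get $\lambda_0\le3P$.

**Step 2: the upper bound.** Subtracting (3.14) from (3.13) gives

$$
\begin{aligned}
P-\lambda_0=(1-\tfrac\pi2)y+\sum_{k\ge1}\big[&(-1)^k(1-p_{k-1})\kappa_k+(-1)^kp_{k-1}w_k+(o_k-\beta_k)s_k\\
&+\alpha(1-\delta_k)\tau_k+\alpha(2o_k-\varepsilon_k)c_k\big].
\end{aligned}
$$

By (3.5), $y-\kappa_1=\lambda_1-2w_1$. So the first term and the summand $k=1$ add up to $-(\frac\pi2-1)\lambda_1-(2-\frac\pi2)w_1$.

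For odd $k\ge3$, the summand is at most

$$
\tfrac14e_k+\tfrac13s_k+\tfrac{4-\pi}4\alpha\lambda_k\le\tfrac7{12}s_k.
$$

For even $k$, it is at most

$$
\tfrac14e_k+w_k-(2-\tfrac\pi2)s_k+\tfrac{\pi-2}4\alpha\lambda_k\le w_k.
$$

Thus $P-\lambda_0\le-(\frac\pi2-1)\lambda_1+E$, where $E=\frac7{12}\sum_{k\ge3}o_ks_k+\sum_{k\text{ even}}w_k$.

If $\alpha\ge1$, then $w_k\le\alpha\lambda_k$. Hence $E\le e_{\ge3}+\alpha\lambda_{\ge2}\le\frac12\lambda_1$, by (3.11).

If $\alpha\le1$, then Lemma 3.7 and (3.11) give

$$
w_{\ge1}\le\tfrac18(e_{\ge2}+\alpha\lambda_{\ge2}+\lambda_1)\le\tfrac14\lambda_1.
$$

Hence $E\le(\frac7{24}+\frac14)\lambda_1=\frac{13}{24}\lambda_1$. Since $\frac{13}{24}<\frac\pi2-1$, in both cases $P\le\lambda_0$. ∎

#### 3.2.1 Completing the proof of Theorem 3.1

Lemma 3.6 gives $P\ge e_1/3$. Suppose $e_1=0$. Then $F_0=0$, so (3.10) gives $\phi_k=0$ for all $k\ge1$. Equation (3.9) then gives $T\phi_0=0$ and $h=0$, which is excluded. Hence $\partial_\alpha V_\alpha(h)<0$ for all $\alpha>0$. Continuity at $0$ is part of Lemma 3.4.

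If $U$ is convex, (3.12) and (3.13) give $P\ge\|T^*\phi_1\|^2$. For $q\in C_c^\infty(\mathbb R^d)$,

$$
\langle T^*\phi_1,q\rangle=\langle h,q\rangle-\alpha\langle\phi_0,\Lambda q\rangle\longrightarrow\langle h,q\rangle\qquad(\alpha\downarrow0).
$$

So $\liminf_{\alpha\downarrow0}P\ge\|h\|^2$, and (3.1) follows from the mean value theorem. ∎

#### 3.2.2 Completing the proof of Theorem 3.2

Let $(h_\alpha)$ be a $C^1$ path in $L_0^2(\nu)$. Compute $\phi$, $P$ and $\lambda_0$ with parameter $\alpha$ and observable $h_\alpha$. For $\alpha>0$, Lemma 3.4 gives

$$
\frac d{d\alpha}V_\alpha(h_\alpha)=-2P+4\langle h_\alpha',\phi_0\rangle.\tag{3.18}
$$

Here we used that the map $h\mapsto\phi_0$ is symmetric, because the adjoint of $\mathcal G$ is $R\mathcal GR$.

**The right inequality.** Let $h=h_1+h_2$ with $h_1,h_2\in L_0^2(\nu)$. Write $h_2=(\alpha_1-\alpha_0)\Lambda q$ and take $h_\alpha=h_1+(\alpha-\alpha_0)\Lambda q$. By Lemma 3.8, the derivative (3.18) is at most

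$$
-\tfrac23\lambda_0+4\sqrt{\lambda_0}\,\|\nabla q\|\le6\|\nabla q\|^2=\frac{3V_{\rm OD}(h_2)}{(\alpha_1-\alpha_0)^2}.
$$

Integrate over $(\alpha_0,\alpha_1)$. The endpoint $\alpha_0=0$ is allowed because the forms $V_\alpha$ are uniformly bounded and converge to $V_0$. This proves the right inequality in (3.2). Restricting $h_2$ to multiples of $h$ gives (3.3).

**The left inequality.** For $\alpha>0$, the map $h\mapsto\Lambda\phi_0$ is bounded on $L_0^2(\nu)$ and norm-continuous in $\alpha$. We can therefore solve the linear equation $h_\alpha'=\Lambda\phi_0$ on $(0,\alpha_1]$ with $h_{\alpha_1}=h$. By Lemma 3.8,

$$
\frac d{d\alpha}V_\alpha(h_\alpha)=4\lambda_0-2P\ge2\lambda_0=V_{\rm OD}(h_\alpha').
$$

Integration and Jensen's inequality give

$$
V_{\alpha_1}(h)\ge V_\alpha(h_\alpha)+\frac{V_{\rm OD}(h-h_\alpha)}{\alpha_1-\alpha},\qquad0<\alpha<\alpha_1.\tag{3.19}
$$

This settles the case $\alpha_0>0$.

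For $\alpha_0=0$, note that $G_0\ge0$ by (3.10) and (3.12). Hence

$$
\langle h_\alpha,h_\alpha'\rangle=\alpha\|\Lambda\phi_0\|^2+G_0+c_0\ge-\lambda_0.
$$

It follows that $\|h_\alpha\|^2+V_\alpha(h_\alpha)$ is nondecreasing in $\alpha$. So $h_\alpha$ has a weak limit point $\bar h$ as $\alpha\downarrow0$.

Fix $\alpha'>0$. For $\alpha<\alpha'$, Theorem 3.1 lets us replace $V_\alpha$ by $V_{\alpha'}$ in (3.19). Bounded nonnegative quadratic forms are weakly lower semicontinuous, so

$$
V_{\alpha_1}(h)\ge V_{\alpha'}(\bar h)+V_{\rm OD}(h-\bar h)/\alpha_1.
$$

Letting $\alpha'\downarrow0$ completes the proof. ∎

### 3.3 Proof of Proposition 3.3

By continuity we may assume $\alpha>0$. Pair the level-zero equation in (3.9) with $q=\Lambda^{-1}h$. This gives $\|\nabla q\|\le\alpha\sqrt{\lambda_0}+\sqrt{e_1}$, and so

$$
V_{\rm OD}(h)=2\|\nabla q\|^2\le2(1+\alpha)(\alpha\lambda_0+e_1)\le(1+\alpha)V_\alpha(h).
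$$

For $h=v\cdot\nabla U$ we have, up to additive constants, $q=v\cdot\theta$ and $\phi=v\cdot(\theta+r)/(1+\alpha)$. These give the stated value. By (3.4), the left side of (3.2) is at least $V_{\rm OD}(h)/(1+\alpha_1)$, which equals $V_{\alpha_1}(h)$ for this $h$. ∎

## 4 Examples

### 4.1 Stochastic gradient HFHR Monte Carlo

Consider the scheme

$$
\begin{aligned}
\theta_{k+1}&=\theta_k+\eta\big(r_k-\alpha\widehat{\nabla U}_{k+1}\big)+\sqrt{2\alpha\eta}\,\xi_{k+1}^{(1)},\\
r_{k+1}&=r_k-\eta\big(\gamma r_k+\widehat{\nabla U}_{k+1}\big)+\sqrt{2\gamma\eta}\,\xi_{k+1}^{(2)},
\end{aligned}\tag{4.1}
$$

and write $z_k=(\theta_k,r_k)$. We use the oracle conditions of [NWWZ26]. Given the past $\mathcal F_k$, the vector $\xi_{k+1}$ is standard Gaussian. The error $\widehat{\nabla U}_{k+1}-\nabla U(\theta_k)$ is conditionally centered and conditionally independent of $\xi_{k+1}$. For some $p>4$, its conditional $p$-th moment is at most $C(1+|z_k|^p)$, and $\mathbb E|z_0|^p\le C$. The constant $C$ does not depend on $\eta$.

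The central limit theorem in [NWWZ26] needs $\alpha>0$ and one-sided dissipativity of the full drift, so it does not reach the underdamped baseline. For smooth data, both restrictions can be removed. The martingale argument below follows [LTX22, NWWZ26], and the coupling is of the kind used in [GW12].

**Theorem 4.1.** *Suppose that $U$ is smooth, that its derivatives of order at least two are bounded, and that $\theta\cdot\nabla U(\theta)\ge m|\theta|^2-m'$ with $m>0$. Let $h\in C_b^\infty(\mathbb R^d)$. Then, for all $\alpha\ge0$ and $\gamma>0$, with $n=\lfloor\eta^{-2}\rfloor$,*

$$
\eta^{-1/2}\Big(\frac1n\sum_{k<n}h(\theta_k)-\nu(h)\Big)\Rightarrow\mathcal N(0,V_{\alpha,\gamma}(h))\qquad(\eta\to0).
$$

*Proof.* Write (1.1) as $dz=g(z)\,dt+\sigma\,dB$, with generator $\mathcal A$ and semigroup $\mathsf P_t$.

**Step 1: moments.** Let $W=C_0+U(\theta)+\frac12|r|^2+\epsilon\,\theta\cdot r$. For small $\epsilon>0$ and large $C_0$, this function is comparable to $1+|z|^2$, has bounded Hessian, and satisfies

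$$
g\cdot\nabla W=-\alpha|\nabla U|^2-\gamma|r|^2+\epsilon\big(|r|^2-\alpha r\cdot\nabla U-\gamma\theta\cdot r-\theta\cdot\nabla U\big)\le-cW+C.
$$

Hence $\mathcal AW^s\le-c_sW^s+C_s$ for every $s>0$.

For $2\le j\le p$, the increment $\Delta_k=z_{k+1}-z_k$ satisfies $\mathbb E[|\Delta_k|^j\mid\mathcal F_k]\le C\eta^{j/2}+C\eta^jW(z_k)^{j/2}$. For small $\eta$, Taylor's formula then gives

$$
\mathbb E[W(z_{k+1})^{p/2}\mid\mathcal F_k]\le(1-c\eta)W(z_k)^{p/2}+C\eta.
$$

So $\mathbb E|z_k|^p$ is bounded uniformly in $k$ and in small $\eta$.

**Step 2: the Poisson equation.** For $e\in\mathbb R^{2d}$, let $x_e$ be the $\mathbb R^d$-valued cubic for which $\omega_e=(x_e,\dot x_e)$ satisfies $\omega_e(0)=e$ and $\omega_e(1)=0$. Define $v_e$ by

$$
\sigma v_e(t)=g(z_t+\omega_e(t))-g(z_t)-\dot\omega_e(t).
$$

When $\alpha=0$, the position component of the right side vanishes, and we set that component of $v_e$ to zero. In all cases $|v_e|\le C|e|$, and the derivatives of $v_e$ in $e$ are bounded. Girsanov's theorem gives

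$$
\mathsf P_1f(z+e)=\mathbb E_z\Big[f(z_1)\exp\Big(\int_0^1v_e\cdot dB-\frac12\int_0^1|v_e|^2dt\Big)\Big].
$$

Differentiating in $e$ shows that $|\nabla^j\mathsf P_1f|\le C_j(\mathsf P_1f^2)^{1/2}$. The exponential has second moment at most $\exp(C|e|^2)$. So the laws $\mathsf P_1(z,\cdot)$, for $z$ in a bounded set, have uniformly positive pairwise overlap. This overlap and the drift condition are the hypotheses of Harris's theorem [HMS11, Theorem 1.5], which gives

$$
|\mathsf P_tf-\mu(f)|\le C\exp(-ct)\,W^s\qquad\text{whenever }|f|\le W^s.
$$

Let $\mathcal S$ be the algebra of smooth functions whose derivatives of every order, including order zero, are $O(W^s)$ for every $s>0$. For centered $f\in\mathcal S$, put

$$
\phi=\int_0^\infty\mathsf P_tf\,dt=\int_0^1\mathsf P_tf\,dt+\mathsf P_1\phi.
$$

The first term belongs to $\mathcal S$ because the derivatives of the stochastic flow are bounded on $[0,1]$. The second belongs to $\mathcal S$ by the two preceding estimates. Thus $\phi\in\mathcal S$ and $-\mathcal A\phi=f$. For $f=\hat h$, Itô's formula gives $\mu(|\sigma^\top\nabla\phi|^2)=V_{\alpha,\gamma}(h)$.

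**Step 3: the martingale.** Define

$$
D_k=\phi(z_{k+1})-\phi(z_k)-\eta\mathcal A\phi(z_k)-\sqrt\eta\,\nabla\phi(z_k)\cdot\sigma\xi_{k+1}.
$$

Since $p>4$, we may choose $s$ so small that Step 1 controls all the following expectations. Taylor expansion to first order gives $\mathbb ED_k^2\le C\eta^2$.

The conditional second moment of $\Delta_k$ is $\eta\sigma\sigma^\top+O(\eta^2W)$, and its conditional third moment is $O(\eta^2W^{3/2})$. Expansion to third order therefore gives $\mathbb E|\mathbb E[D_k\mid\mathcal F_k]|\le C\eta^2$. Hence $\sum_{k<n}D_k$ is bounded in $L^1$, and telescoping yields

$$
\eta^{3/2}\sum_{k<n}f(z_k)=\eta\sum_{k<n}\nabla\phi(z_k)\cdot\sigma\xi_{k+1}+O_{L^1}(\sqrt\eta).
$$

The right side is bounded in $L^1$, which proves the law of large numbers for every function in $\mathcal S$. Applying it to $|\sigma^\top\nabla\phi|^2$ shows that the conditional variance of the martingale converges to $\mu(|\sigma^\top\nabla\phi|^2)$. The fourth moments of its increments sum to $O(\eta^2)$. The martingale central limit theorem [HH80, Corollary 3.1], with $f=\hat h$, finishes the proof. ∎

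Theorems 3.1 and 3.2 therefore compare the algorithms (4.1) at equal stepsize and with equal numbers of stochastic gradients. For example, they apply to predictive probabilities in Bayesian logistic regression with design matrix $X$ and a standard Gaussian prior, where $L=1+\frac14\|X\|_{\rm op}^2$. The comparison is in the limit $\eta\to0$. It does not account for the effect of $\alpha$ on the largest stable stepsize.

### 4.2 Gradient-adjusted underdamped Langevin dynamics

Let $\mathsf C$ be a symmetric positive-definite matrix. GAUL dynamics is

$$
d\theta_t=\mathsf C(r_t-\alpha\nabla U(\theta_t))\,dt+dM_t^{(1)},\qquad dr_t=-(\gamma r_t+\nabla U(\theta_t))\,dt+dM_t^{(2)},
$$

where $(M^{(1)},M^{(2)})$ is a Brownian motion with covariance matrix

$$
\begin{pmatrix}2\alpha\mathsf C&I-\mathsf C\\I-\mathsf C&2\gamma I\end{pmatrix}.
$$

We call $\alpha$ admissible if this matrix is positive semidefinite. The correlated noise leaves no trace in the position process beyond a change of variables.

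**Proposition 4.2.** *Let $\alpha$ be admissible and start GAUL from $\mu$. Then $(\mathsf C^{-1/2}\theta_t)_{t\ge0}$ has the law of the stationary HFHR position process with parameters $(\alpha,\gamma)$ and potential $U(\mathsf C^{1/2}\cdot)$.*

*Proof.* Let $\rho_t=e^{-\gamma t}r_0+\int_0^te^{-\gamma(t-s)}dM_s^{(2)}$ and $\Xi_t=M_t^{(1)}+\mathsf C\int_0^t\rho_s\,ds$. Eliminating $r$ gives

$$
\theta_t=\theta_0+\Xi_t-\int_0^t\Big(\alpha+\frac{1-e^{-\gamma(t-s)}}\gamma\Big)\mathsf C\nabla U(\theta_s)\,ds.\tag{4.2}
$$

The process $\Xi$ is centered Gaussian and independent of $\theta_0$. We have

$$
\mathbb E\rho_u\rho_v^\top=e^{-\gamma|u-v|}I,\qquad \mathbb E\rho_u(M_s^{(1)})^\top=(I-\mathsf C)\int_0^{s\wedge u}e^{-\gamma(u-v)}dv.
$$

Since $\mathsf C^2+\mathsf C(I-\mathsf C)=\mathsf C$, it follows that

$$
\mathbb E\,\Xi_t\Xi_s^\top=\Big(2\alpha(s\wedge t)+\int_0^t\!\!\int_0^se^{-\gamma|u-v|}\,dv\,du\Big)\mathsf C.
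$$

So the law of $\mathsf C^{-1/2}\Xi$ does not depend on $\mathsf C$. Multiplying (4.2) by $\mathsf C^{-1/2}$ gives the same equation with preconditioner $I$ and potential $U(\mathsf C^{1/2}\cdot)$, which is the HFHR case. Its solution is pathwise unique because $\nabla U$ is Lipschitz. ∎

Consequently, Section 3 applies to GAUL with $L$ replaced by $L_{\mathsf C}=\sup_\theta\|\mathsf C^{1/2}\nabla^2U(\theta)\mathsf C^{1/2}\|_{\rm op}$. If $\gamma^2\ge L_{\mathsf C}$, the GAUL variance of every non-constant position observable decreases strictly over admissible $\alpha$. It is also strictly below that of underdamped dynamics with mass matrix $\mathsf C^{-1}$ and damping rate $\gamma$ whenever $\alpha>0$.

## 5 Explicit Variance Comparison under Quadratic Potentials

### 5.1 Failure at low friction

**Proposition 5.1.** *Let $U(\theta)=2\theta_1^2+\frac12\theta_2^2$ on $\mathbb R^2$, so that $L=4$, and let $h(\theta)=2\theta_1\theta_2$. Then*

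$$
\frac2{V_{\alpha,\gamma}(h)}=5\alpha+\frac{9+2\gamma(17\alpha+5\gamma)}{8\alpha+5\gamma+2\gamma(\alpha+\gamma)(4\alpha+\gamma)}.\tag{5.1}
$$

*If $\gamma^2\le L/9$, then $V_{\alpha,\gamma}(h)>V_{0,\gamma}(h)$ for all small $\alpha>0$. For each fixed $\alpha>0$, the ratio $V_{\alpha,\gamma}(h)/V_{0,\gamma}(h)$ tends to infinity as $\gamma\to0$.*

*Proof.* The orthonormal functions $2\theta_1\theta_2$, $r_1\theta_2$, $2\theta_1r_2$, $r_1r_2$ span an invariant subspace of the generator. On it, $-\mathcal A$ has the matrix

$$
\begin{pmatrix}5\alpha&2&1&0\\-2&\alpha+\gamma&0&1\\-1&0&4\alpha+\gamma&2\\0&-1&-2&2\gamma\end{pmatrix}.
$$

The $(1,1)$ entry of its inverse is $V_{\alpha,\gamma}(h)/2$. Taking the Schur complement gives (5.1). The derivative of (5.1) at $\alpha=0$ is

$$
\frac{20\gamma^6+68\gamma^4+125\gamma^2-72}{\gamma^2(5+2\gamma^2)^2},
$$

which is negative for $\gamma^2\le4/9$. As $\gamma\to0$, we have $V_{0,\gamma}(h)\sim10\gamma/9$, while $V_{\alpha,\gamma}(h)\to16\alpha/(9+40\alpha^2)>0$. ∎

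For fixed parameters, both variances are continuous on $L^2(\nu)$. The same failure therefore occurs for smooth compactly supported observables, to which Theorem 4.1 applies.

### 5.2 Sharpness of the constants

**Remark 5.2.** The threshold $\gamma^2=L$ is exact for (3.1). Take $d=1$, $U=L\theta^2/2$ and $h=L\theta$. By Proposition 3.3, the left side of (3.1) is $2\gamma^2$, and the right side is $2L$.

**Remark 5.3.** The constant $3$ in Theorem 3.2 cannot be replaced by any $c<\pi/2$. Take $d=1$, $U=\theta^2/2$ and $\gamma=2$, and let $h_k$ be the normalized Hermite polynomial of degree $k$. Then $V_{\rm OD}(h_k)=2/k$. Mehler's formula gives $V_{\alpha,2}(h_k)=2\int_0^\infty\varrho_\alpha(t)^k\,dt$, where

$$
\varrho_\alpha(t)=\mathbb E\theta_0\theta_t=1-\alpha t-\tfrac12(1-\alpha^2)t^2+O(t^3).
$$

Moreover, $|\varrho_\alpha(t)|\le e^{-c'\min(t,t^2)}$ uniformly in $\alpha\le1/2$. With $\alpha=x/\sqrt k$, dominated convergence yields

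$$
\tfrac12\sqrt k\,V_{\alpha,2}(h_k)\longrightarrow m(x):=\int_0^\infty e^{-xt-t^2/2}\,dt.
$$

Inequality (3.3) with constant $c$ would give $1/m(x)\ge1/m(0)+x/c$ for all $x>0$. Letting $x\downarrow0$ forces $1/c\le-m'(0)/m(0)^2=2/\pi$.

## 6 Conclusion

Whether position diffusion improves underdamped Langevin sampling depends on the friction. For $\gamma\ge\sqrt L$, it strictly reduces the variance of every non-constant position observable, in every dimension and without convexity. For $\gamma\ge2\sqrt L$, the resulting variance is the parallel sum of the underdamped and overdamped variances, up to a factor of three. For $\gamma\le\sqrt L/3$, it can increase the variance even for a Gaussian target.

Two numerical constants remain undetermined. The exact threshold for monotonicity, in terms of $\gamma/\sqrt L$, lies between $1/3$ and $1$. The best upper constant in the parallel law lies between $\pi/2$ and $3$.

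## References

- [AD69] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.
- [AL21] C. Andrieu and S. Livingstone. Peskun–Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario. *Ann. Statist.*, 2021. arXiv:1906.06197.
- [BBCG08] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.
- [BFLS22] E. Bernard, M. Fathi, A. Levitt and G. Stoltz. Hypocoercivity with Schur complements. *Ann. H. Lebesgue*, 2022.
- [CKLP23] M. Chak, N. Kantas, T. Lelièvre and G. A. Pavliotis. Optimal friction matrix for underdamped Langevin sampling. *ESAIM: M2AN*, 2023. arXiv:2112.06844.
- [DLP16] A. B. Duncan, T. Lelièvre and G. A. Pavliotis. Variance reduction using nonreversible Langevin samplers. *J. Stat. Phys.*, 2016.
- [DNP17] A. B. Duncan, N. Nüsken and G. A. Pavliotis. Using perturbed underdamped Langevin dynamics to efficiently sample from probability distributions. *J. Stat. Phys.*, 2017.
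- [EL26] A. Eberle and F. Lörler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801.
- [GW12] A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations*, 2012.
- [HH80] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- [HMS11] M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 2011.
- [LTX22] J. Lu, Y. Tan and L. Xu. Central limit theorem and self-normalized Cramér-type moderate deviation for Euler–Maruyama scheme. *Bernoulli*, 2022.
- [LWWZ26] W. Lv, X. Wang, Y. Wang and L. Zhu. Improved analysis for Hessian-free high-resolution Monte Carlo sampling. arXiv:2608.25052.
- [LZT22] R. Li, H. Zha and M. Tao. Hessian-free high-resolution Nesterov acceleration for sampling. *ICML*, 2022.
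- [NWWZ26] B. Ni, X. Wang, Y. Wang and L. Zhu. Variance reduction for stochastic gradient generalized non-reversible Langevin Monte Carlo algorithms. arXiv:2606.28808.
- [PSU15] G. P. Paternain, M. Salo and G. Uhlmann. Invariant distributions, Beurling transforms and tensor tomography in higher dimensions. *Math. Ann.*, 2015.
- [RS16] L. Rey-Bellet and K. Spiliopoulos. Improving the convergence of reversible samplers. *J. Stat. Phys.*, 2016.
- [Vil09] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.*, 2009.
- [WWZ26] X. Wang, Y. Wang and L. Zhu. Sampling non-log-concave densities via Hessian-free high-resolution dynamics. arXiv:2601.02725.
- [YWZ26] X. Ye, Y. Wang and Z. Zhang. Asymptotic variance and quantitative central limit theorem for underdamped Langevin dynamics on Riemannian manifolds. arXiv:2611.40263.
- [ZOL25] X. Zuo, S. Osher and W. Li. Gradient-adjusted underdamped Langevin dynamics for sampling. *SIAM/ASA J. Uncertain. Quantif.*, 2025.
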